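# A Sharp Entropy Inequality and the Constant in the Vapnik–Chervonenkis Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

For a class of VC dimension $d$, the expected worst-case generalization gap on $n$ samples is at most $c\sqrt{d/n}$. The known upper and lower estimates of $c$ differ by more than an order of magnitude. We bound the supremum of a Gaussian process by an integral of channel capacities, with constant one, and deduce a bound on the limiting generalization gap in terms of the VC entropy. This bound is asymptotically exact for every concave entropy profile. It also gives the exact minimax constant of agnostic classification under an entropy constraint. For VC classes we obtain the constant $5/2$ at every sample size, and the constant $\log(1+\sqrt2)\sqrt{2/\log 2}=1.4971\ldots$ as $n/d\to\infty$. The latter cannot be lowered below $\sqrt2$ for classes satisfying Sauer's bound in its exponential form, nor below $1.09$ for VC classes.

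## 1 Introduction

In binary classification, a learner seeks a hypothesis with small *population risk* but can only evaluate *empirical risks*. Identify each hypothesis with its loss function $f\colon\mathcal Z\to\{0,1\}$, and let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample from an unknown distribution $\mu$. The *generalization gap*, and its expected worst case over a class $\mathcal F$, are

$$\operatorname{gen}(S,f):=\mu f-\frac1n\sum_{i=1}^n f(Z_i),\qquad \Delta_n(\mathcal F,\mu):=\mathbb E\sup_{f\in\mathcal F}\operatorname{gen}(S,f).$$

If $\mathcal F$ has VC dimension $d$, then

$$\Delta_n(\mathcal F,\mu)\le c\sqrt{d/n} \tag{1}$$

for a universal constant $c$. The sample size that (1) prescribes is proportional to $c^2$, and the best value of $c$ is unknown.

The original approach of Vapnik and Chervonenkis (1971), refined by Devroye (1982), takes a union bound over the patterns that $\mathcal F$ produces on an enlarged sample. It has small constants but loses a factor $\sqrt{\log(n/d)}$.

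A second approach removes this factor by chaining (Dudley, 1978; Talagrand, 1994). Combined with the packing bound of Haussler (1995), it yields constants in the tens (see Devroye and Lugosi, 2001). The smallest leading constant we know of is roughly $7$ in our normalization, and it comes with a large additional multiple of $d/n$ (Baraud and Chen, 2020). In the other direction, half-lines give $c\ge\sqrt{\pi/8}\approx0.63$. Exact constants are known in special cases, such as deviations over half-lines (Massart, 1990) and learning on a shattered set (Kontorovich and Pinelis, 2019).

A third approach bounds the gap by mutual information (Russo and Zou, 2016; Xu and Raginsky, 2017); see Hanneke and Wang (2026) for recent work on VC classes. It has been combined with chaining (Asadi et al., 2018) and with rate-distortion theory (Masiha et al., 2021; Sefidgaran et al., 2022). Closest to our work, Liu (2025) characterizes Gaussian suprema by a rate-distortion integral up to universal constants, and Zadik (2026) bounds them from below by the integrated estimation error of a Gaussian channel.

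We consider (1) under each of the three classical measures of complexity: the VC entropy, the growth function and the VC dimension. Let $\sigma_d$ be the logarithm of Sauer's bound, defined in (2), and let

$$\kappa:=\log(1+\sqrt2)\sqrt{2/\log2}=1.4971\ldots$$

Our results on the best constant in the large-sample limit are as follows.

| Assumption | Lower bound | Upper bound |
|---|---|---|
| VC entropy at most $\sigma_d$ | $\kappa$ | $\kappa$ |
| Log growth function at most $\sigma_d$ | $\sqrt2$ | $\kappa$ |
| VC dimension at most $d$ | $1.09$ | $\kappa$ |

We settle the first row, and do so for every concave entropy profile. We do not determine the exact constants in the other two rows. There the remaining uncertainty in the sample size is a factor of $1.13$ and $1.89$, respectively. We also prove (1) with $c=5/2$ for all $n$ and $d$.

The upper bounds use no covering numbers. They rest on a comparison between a rate-distortion function and a channel capacity, described in Section 4.

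## 2 Preliminaries

### 2.1 Notation and problem setup

Logarithms are natural, $h$ is the binary entropy function, and $C$ denotes universal constants. Classes are countable sets of measurable $\{0,1\}$-valued functions.

Write $N(z_1,\dots,z_k)$ for the number of patterns $(f(z_1),\dots,f(z_k))$ with $f\in\mathcal F$. The *growth function* $\Pi(k)$ is its maximum over the points. The *VC entropy*, in Poissonized form, is

$$H(t):=\mathbb E\log N(Z_1,\dots,Z_K),\qquad K\sim\operatorname{Poisson}(t).$$

A class of classifiers and its class of zero-one losses have the same number of patterns on every labeled sample. Define the concave function

$$\sigma_d(t):=\min_{0<\lambda\le1}\Big\{d\log\frac1\lambda+t\log(1+\lambda)\Big\}=\begin{cases}t\log2,&t\le2d,\\ t\,h(d/t),&t>2d.\end{cases} \tag{2}$$

Taking $\lambda=d/t$ gives $\sigma_d(t)\le d\log(et/d)$ for $t\ge d$. By the lemma of Sauer (1972) and Jensen's inequality,

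$$\operatorname{VCdim}(\mathcal F)\le d\ \Longrightarrow\ \log\Pi\le\sigma_d\ \Longrightarrow\ H\le\sigma_d\text{ for every }\mu .$$

Let $\mathbb G$ be the centered Gaussian process on $L^2(\mu)$ with covariance $\mu(ff')$, and set

$$w(\mathcal F,\mu):=\mathbb E\sup_{f\in\mathcal F}\mathbb G(f),\qquad \gamma(\mathcal F,\mu):=\mathbb E\sup_{f\in\mathcal F}\mathbb G(f-\mu f).$$

Since $\mathbb G(1)$ is independent of the second process, $\gamma\le w$.

### 2.2 Technical background on Gaussian channels

Let $G$ denote a standard Gaussian vector, and let $\operatorname{mmse}(X|O):=\mathbb E\|X-\mathbb E[X|O]\|^2$. We use the following facts.

- **(F1)** If $\mathbb E\|X\|^2<\infty$ and $G$ is independent of $(X,O)$, then $\frac{\mathrm d}{\mathrm da}I(X;\sqrt aX+G\,|\,O)=\frac12\operatorname{mmse}(X\,|\,\sqrt aX+G,O)$ (Guo et al., 2005).
- **(F2)** If $V$ is convex, a density proportional to $e^{-V(x)-a\|x\|^2/2}$ has covariance at most $a^{-1}\mathrm{Id}$ (Brascamp and Lieb, 1976).
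- **(F3)** $h(q)\ge(4\log2)\,q(1-q)$ on $[0,1]$ (Topsøe, 2001).
- **(F4)** The expected maximum $e_M$ of $M$ independent standard Gaussians is $(1+o(1))\sqrt{2\log M}$.

We also need a Lindeberg estimate in the style of Chatterjee (2005), proved in Appendix A.1.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $[-1,1]^M$, where $\log M\le n$. Let $\zeta$ be a centered Gaussian vector with the covariance of $\sum_i\xi_i$. Then*

$$\Big|\mathbb E\max_j\sum_i\xi_{i,j}-\mathbb E\max_j\zeta_j\Big|\le Cn^{1/3}(\log M)^{2/3}.$$

In particular, $\sqrt n\,\Delta_n\to\gamma$ for finite classes, and $\liminf_n\sqrt n\,\Delta_n\ge\gamma$ for all classes. Lower bounds on $\gamma/\sqrt d$ are therefore lower bounds on the constant in (1).

## 3 Generalization Bounds via Channel Capacity

### 3.1 The sharp entropy inequality

For a nonnegative function $\varphi$, define

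$$\Lambda(\varphi):=\frac1{\sqrt{32\log2}}\int_0^\infty\frac{\varphi(t)}{t^{3/2}}\,\mathrm dt .$$

Our main inequality is proved in Appendix A.2.

**Theorem 2.** *For every class $\mathcal F$ and distribution $\mu$, we have $\gamma(\mathcal F,\mu)\le w(\mathcal F,\mu)\le\Lambda(H)$.*

For a class of $M$ functions, $H(t)\le\min(t\log2,\log M)$, so the theorem gives $\sqrt{(\log M)/2}$. This is the finite-class bound with its optimal constant.

The inequality is in fact optimal for every shape of the entropy. Call $\varphi$ a *profile* if it is concave and nondecreasing, $0\le\varphi(t)\le t\log2$, and $\Lambda(\varphi)<\infty$. Let $\mathcal P_d(\varphi)$ be the set of pairs $(\mathcal F,\mu)$ with $\mathcal F$ finite and $H(t)\le d\,\varphi(t/d)$ for all $t$.

We may also regard $\mathcal F$ as a class of classifiers and $\mu$ as the input distribution. Let $\mathcal E_n(\mathcal F,\mu)$ be the resulting minimax expected excess risk over $\mathcal F$. The infimum is over all learners, including improper and randomized ones, and the supremum is over all conditional laws of the label.

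**Theorem 3.** *For every profile $\varphi$,*

$$\lim_{d\to\infty}\ \sup_{\mathcal P_d(\varphi)}\frac{\gamma(\mathcal F,\mu)}{\sqrt d}\;=\;\lim_{d\to\infty}\ \sup_{\mathcal P_d(\varphi)}\ \limsup_{n\to\infty}\sqrt{\frac nd}\;\mathcal E_n(\mathcal F,\mu)\;=\;\Lambda(\varphi).$$

*Empirical risk minimization attains the second limit. Moreover, $\Lambda(\sigma_d)=\kappa\sqrt d$.*

The theorem is proved in Appendix A.3. The choice $\varphi=\sigma_1$ gives the first row of the table.

### 3.2 Bounds on the generalization gap of VC classes

The next result, proved in Appendix A.4, transfers Theorem 2 to finite samples.

**Theorem 4.** *Let $n\ge d\ge1$. Suppose that $\operatorname{VCdim}(\mathcal F)\le d$, or more generally that $\log\Pi\le\sigma_d$. Then, for every $\mu$:*

*(i)* $\displaystyle\Delta_n(\mathcal F,\mu)\le\frac52\sqrt{\frac dn}$;

*(ii)* $\displaystyle\Delta_n(\mathcal F,\mu)\le\kappa\sqrt{\frac dn}+C\Big(\frac{d\log(en/d)}n\Big)^{2/3}$.

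Both estimates also bound the expected excess risk of empirical risk minimization, which is at most $\Delta_n$. The bounded differences inequality turns (i) into a tail bound.

**Corollary 5.** *Under the same assumptions, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\operatorname{gen}(S,f)\le\frac52\sqrt{\frac dn}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

For hypotheses of small risk, the method gives the exact constant under the VC dimension assumption itself (Appendix A.5).

**Corollary 6.** *Consider all pairs $(\mathcal F,\mu)$ with $\operatorname{VCdim}(\mathcal F)\le d$ and $\sup_f\mu f\le p$. The supremum of $\gamma(\mathcal F,\mu)$ over these pairs is $(1+o(1))\sqrt{2dp\log(1/p)}$ as $p\to0$, uniformly in $d$.*

### 3.3 Lower bounds under distribution-free assumptions

The classes constructed for Theorem 3 have few patterns on typical samples, but may have many on other samples. The remaining rows of the table need different examples, given in Appendix A.6.

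**Theorem 7.** *As $d\to\infty$:*

*(i) there are finite classes with $\log\Pi\le\sigma_d$, and distributions, for which $\gamma\ge(\sqrt2-o(1))\sqrt d$;*

*(ii) homogeneous halfspaces in $\mathbb R^d$ under the standard Gaussian measure satisfy $\liminf\gamma/\sqrt d>1.09$.*

By (i), an argument that uses only $\log\Pi\le\sigma_d$ can improve $\kappa$ by less than $6\%$.

## 4 Proof Outline

The main step applies to arbitrary Gaussian processes. For a finite set $T\subset\mathbb R^N$, define the capacity

$$\mathsf C_T(s):=\sup_W I(W;sW+G),$$

where the supremum is over $T$-valued random vectors independent of $G$.

**Theorem 8.** $\displaystyle\ \mathbb E\max_{v\in T}\langle v,G\rangle\le\int_0^\infty\frac{\mathsf C_T(s)}{s^2}\,\mathrm ds$.

The proof, in Appendix A.7, replaces the exact maximizer by a randomized selection $W$. This selection gives up some of the value $\langle W,G\rangle$ in exchange for carrying less information about $G$. The trade-off is the Gaussian counterpart of the rate-distortion function of Sefidgaran et al. (2022), whose distortion is the change in generalization gap; see also Masiha et al. (2021).

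Integrating the slope of the trade-off curve gives an identity. The expected maximum equals $\int_0^\infty J(s)s^{-2}\,\mathrm ds$, where $J(s)$ is the information used by an optimal selection when one nat costs $1/s$.

It remains to show that $J(s)\le\mathsf C_T(s)$. Given an optimal selection $W$, the law of $G$ is $\mathcal N(sW,\mathrm{Id})$ reweighted by a log-concave function that does not depend on $W$. Such a reweighting can only reduce information (Appendix A.8).

**Lemma 9.** *Let $\Theta$ take finitely many values in $\mathbb R^N$, and let $V$ be convex and Lipschitz. Suppose that, given $\Theta=\theta$, the vector $X$ has density proportional to $\exp(\langle\theta,x\rangle-V(x)-\|x\|^2/2)$. Then $I(\Theta;X)\le I(\Theta;\Theta+G)$, where $G$ is independent of $\Theta$.*

A related fact is that contracting the input of a Gaussian channel reduces information (Aishwarya and Li, 2024). Our proof reveals $X$ gradually, as in stochastic localization (Eldan, 2013).

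Finally, we compare Gaussian observations of a binary function with noiseless labels at random points. For finite $\mathcal F$, let $p_1,\dots,p_N$ be the masses of the atoms generated by $\mathcal F$, and put $T=\{(\sqrt{p_i}f(i))_{i\le N}:f\in\mathcal F\}$.

**Lemma 10.** *For this set, $\mathsf C_T(s)\le H\big(s^2/(8\log2)\big)$.*

This is a comparison of the "more capable" type (Körner and Marton, 1977); see Samorodnitsky (2016) for a related use of erasures. The proof is in Appendix A.9.

## 5 Conclusion

We determined the optimal large-sample bound on the generalization gap in terms of the VC entropy, and showed that empirical risk minimization is exactly minimax in this setting. For VC classes, the best large-sample constant lies between $1.09$ and $1.498$. The following questions remain: (i) whether halfspaces are extremal among VC classes; (ii) whether $\sqrt2$ is the exact constant under the growth assumption; and (iii) whether the remainder in Theorem 4(ii) can be removed. A direct approach to (iii) would need a substitute for (F2) on discrete spaces.

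## Appendix A Proofs

The proofs follow the order of the statements. Appendices A.7–A.9 do not depend on the earlier ones.

### A.1 Proof of Lemma 1

Assume $M\ge2$. Let $\beta=(n^{-1}\log M)^{1/3}\le1$ and $F(x)=\beta^{-1}\log\sum_je^{\beta x_j}$. Then $0\le F(x)-\max_jx_j\le\beta^{-1}\log M$.

Fix $x$ and $v$. Let $\pi^t$ be the probability vector with $\pi^t_j\propto e^{\beta(x_j+tv_j)}$, and put $\bar v=\sum_j\pi^0_jv_j$. The third derivative of $t\mapsto F(x+tv)$ is $\beta^2$ times the third central moment of $v$ under $\pi^t$. Jensen's inequality gives $\pi_j^t\le\pi_j^0e^{|v_j-\bar v|}$ for $t\in[0,1]$. The third derivative is therefore bounded in absolute value by

$$8\beta^2\sum_j\pi^0_j\,e^{|v_j-\bar v|}\,|v_j-\bar v|^3 .$$

If $v=\xi_i$, then $|v_j-\bar v|\le2$. If $v$ is the Gaussian counterpart of $\xi_i$, then $v_j-\bar v$ is centered Gaussian with variance at most $4$. In both cases the display has expectation at most $C\beta^2$.

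Replace the $\xi_i$ by their Gaussian counterparts one at a time. The first two Taylor terms agree in expectation, so the total error is at most $\beta^{-1}\log M+Cn\beta^2$. ∎

### A.2 Proof of Theorem 2

For finite $\mathcal F$ and the set $T$ of Lemma 10, we have $w(\mathcal F,\mu)=\mathbb E\max_{v\in T}\langle v,G\rangle$. Theorem 8 and Lemma 10 give

$$w(\mathcal F,\mu)\le\int_0^\infty H\Big(\frac{s^2}{8\log2}\Big)\frac{\mathrm ds}{s^2}=\Lambda(H).$$

Subclasses have smaller entropy, so the countable case follows by monotone convergence. ∎

### A.3 Proof of Theorem 3

**Upper bounds.** A change of variables gives $\Lambda(d\varphi(\cdot/d))=\sqrt d\,\Lambda(\varphi)$. Theorem 2 then bounds the first quantity.

For any law of the labels, the loss class has the same entropy as $\mathcal F$. By Lemma 1 and Theorem 2, empirical risk minimization has expected excess risk at most $\Lambda(\varphi)\sqrt{d/n}+C(n^{-1}\log|\mathcal F|)^{2/3}$. This bounds the second quantity.

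**Construction.** Interpolate $\varphi$ linearly on a finite grid containing $0$, and continue it as a constant. Such functions increase to $\varphi$ as the grid is refined and extended. By monotone convergence, it suffices to treat

$$\varphi(t)=\sum_{j=1}^J\min(\delta_jt\log2,\ r_j),\qquad \delta_j,r_j>0,\quad\sum_j\delta_j\le1 .$$

For this profile, $\Lambda(\varphi)=\sum_j\sqrt{\delta_jr_j/2}$.

Let $N_j=\lfloor e^{dr_j}\rfloor$. The domain is the disjoint union of the cubes $\{0,1\}^{N_j}$ and one extra point. Cube $j$ has mass $\delta_j$, spread uniformly, and the extra point has the remaining mass. For $a\in\prod_j[N_j]$, let $f_a(x)=x_{a_j}$ on cube $j$, and let $f_a$ vanish at the extra point.

If $K_j$ sample points fall in cube $j$, there are at most $\prod_j\min(2^{K_j},N_j)$ patterns. By Jensen's inequality, the pair belongs to $\mathcal P_d(\varphi)$.

The functions $(x_i-\frac12)\mathbf 1_{\text{cube }j}$ are centered and orthogonal, with variance $\delta_j/4$. By (F4),

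$$\gamma=\sum_j\tfrac12\sqrt{\delta_j}\,e_{N_j}=(1+o(1))\sqrt d\,\Lambda(\varphi).$$

**Lower bound for learning.** Fix $\eta\in(0,1)$ and draw $a$ uniformly. On cube $j$, let the label equal $x_{a_j}$ with probability $(1+b_j)/2$, where $n\delta_jb_j^2=2(1-\eta)\log N_j$ and $n$ is large. Label the extra point $0$.

Let $c_j(i)$ be the inner product, under the uniform law on cube $j$, between the $\pm1$ versions of the learner's output and of $x_i$. The excess risk is at least $\frac12\sum_j\delta_jb_j(1-c_j(a_j))$. Bessel's inequality gives $\sum_ic_j(i)^2\le1$.

Fix $j$ and the other coordinates of $a$. Let $Q_i$ be the law of the sample when $a_j=i$. Let $Q_0$ be its law when the labels on cube $j$ are fair coins, and put $L_i=\mathrm dQ_i/\mathrm dQ_0$.

Under $Q_i$, the variable $\log L_i$ is a sum of $n$ i.i.d. terms. As $n\to\infty$, its mean tends to $(1-\eta)\log N_j$ and its variance to twice that value. Split according to whether $L_i>N_j^{1-\eta/2}$. Chebyshev's inequality on this event, and Cauchy–Schwarz with a change of measure to $Q_0$ on its complement, give

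$$\limsup_n\frac1{N_j}\sum_i\mathbb E_{Q_i}c_j(i)\le\frac8{\eta^2\log N_j}+N_j^{-\eta/4}.$$

The right side vanishes as $d\to\infty$. Hence $\liminf_n\sqrt{n/d}\,\mathcal E_n\ge(1-o(1))\sqrt{1-\eta}\,\Lambda(\varphi)$. Let $\eta\to0$.

**The value of $\Lambda(\sigma_d)$.** The derivative $\sigma_1'$ is continuous. The second derivative is $0$ on $(0,2)$ and $-1/(t(t-1))$ on $(2,\infty)$. Integrating by parts twice,

$$\int_0^\infty\frac{\sigma_1(t)}{t^{3/2}}\,\mathrm dt=4\int_2^\infty\frac{\mathrm dt}{\sqrt t\,(t-1)}=8\log(1+\sqrt2).$$

Thus $\Lambda(\sigma_1)=\kappa$, and $\sigma_d=d\,\sigma_1(\cdot/d)$ gives the claim. ∎

### A.4 Proof of Theorem 4

**Part (i).** Let $N=4n$. Take $Z_1,\dots,Z_N$ i.i.d. from $\mu$, and independent standard Gaussians $g_1,\dots,g_N$. Theorem 2, applied to the empirical measure $\mu_N$, gives

$$\mathbb E\sup_f\sum_{i=1}^Ng_if(Z_i)\le\kapp\!a\sqrt{dN}.$$

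Let $A$ index the $n$ smallest of the $g_i$, and let $\tau$ be the expected sum of the $n$ largest. Then $\mathbb E[g_i|A]$ equals $-\tau/n$ on $A$ and $\tau/(N-n)$ outside $A$. Conditioning on $A$ and $(Z_i)_{i\in A}$, Jensen's inequality shows that the left side above is at least $\tau\Delta_n$. Hence

$$\Delta_n\le2\kappa\sqrt{dn}/\tau. \tag{3}$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z(u)=\Phi^{-1}(1-u)$. For $i\le n$, the $i$-th largest value $g_{(i)}$ satisfies $\mathbb E[1/\Phi(g_{(i)})]=N/(N-i)$. The function $1/\Phi$ is convex because $\Phi$ is log-concave. Therefore $\mathbb Eg_{(i)}\ge z(i/N)$.

Using $\int_0^uz=\phi(z(u))\le u\sqrt{2\log(1/u)}$, we obtain

$$\tau\ge N\int_{1/N}^{1/4}z(u)\,\mathrm du\ge4n\,\phi(z(1/4))-\sqrt{2\log(4n)}.$$

Since $4\phi(z(1/4))>1.271$, we have $\tau\ge1.2n$ for $n\ge50$. As $2\kappa/1.2<5/2$, inequality (3) proves the claim in this range.

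For $n<50$, use the last $3n$ points as a ghost sample. This gives $\Delta_n\le\frac43\mathbb E\sup_f(\mu_Nf-\mu_nf)$. Given the unordered points, $\mu_nf$ is the mean of a sample without replacement. It is subgaussian with variance proxy $1/(4n)$ (Hoeffding, 1963, Theorem 4). The maximal inequality for $\Pi(N)$ such variables yields

$$\Delta_n\le\frac43\sqrt{\frac{d\log(4en/d)}{2n}}\le\frac43\sqrt{\frac{\log(200e)}2}\sqrt{\frac dn}<\frac52\sqrt{\frac dn}.$$

**Part (ii).** Now take $N=\lceil n^2/d\rceil$ i.i.d. points. Draw $n$ indices from $[N]$ with replacement. Replacing repeated indices by unused ones produces an i.i.d. sample from $\mu$, and changes at most $n^2/(2N)$ entries in expectation. Thus

$$\Delta_n(\mathcal F,\mu)\le\Delta_N(\mathcal F,\mu)+\mathbb E\,\Delta_n(\mathcal F,\mu_N)+\frac n{2N}.$$

By (i), the first and last terms sum to at most $3d/n$.

On the $N$ points, the class has $M$ patterns, where $\log M\le2d\log(en/d)$. If this upper bound exceeds $n$, the claim is trivial for large $C$. Otherwise Lemma 1 and Theorem 2 bound the middle term by $\kappa\sqrt{d/n}+C(n^{-1}\log M)^{2/3}$. ∎

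### A.5 Proof of Corollary 6

It suffices to bound finite classes. Besides Lemma 10, we have $\mathsf C_T(s)\le s^2p/2$ by (F1).

Put $L=\log(1/p)$ and $s_0=\sqrt{2dL/p}$. In Theorem 8, use the quadratic bound below $s_0$. Above $s_0$, use Lemma 10 and $\sigma_d(t)\le d\log(et/d)$. For small $p$, this gives

$$\gamma\le\frac{ps_0}2+\frac d{s_0}(L+\log L+2)=\sqrt{2dpL}\,\Big(1+\frac{\log L+2}{2L}\Big).$$

For the lower bound, take the uniform measure on $d$ blocks of $M=\lceil1/p\rceil$ points. The sets containing exactly one point from each block have VC dimension $d$ and measure at most $p$. They satisfy $\gamma=\sqrt{d/M}\,e_M$, and (F4) completes the proof. ∎

### A.6 Proof of Theorem 7

**Part (i).** We use a random tree code whose Gaussian process behaves like the generalized random energy model (Derrida, 1985).

Fix $\eta>0$, $\rho\in(0,1)$ and $J\in\mathbb N$. Set $b=\lfloor d/(1+\eta)\rfloor$, $m=b^3$ and $B=\lfloor\rho^{-b}\rfloor$. Let $\mu$ be uniform on $[m]$, and consider the complete $B$-ary tree of depth $J$.

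For every non-root node $v$ and every $i\in[m]$, independently draw a symbol $\xi_v(i)$. It equals $0$ with probability $\rho$ and is otherwise a uniform sign. Let $A_v$ be the set of $i$ whose symbols along the path to $v$ are all zero, with $A_{\rm root}=[m]$.

For a leaf $v$, let $\chi_v(i)$ be the first nonzero symbol on its path, or $1$ if there is none. The class consists of the functions $(1+\chi_v)/2$.

*Growth function.* Fix an internal node $u$, a set $D\subset[m]$ of size $k$, and $j\le k$. Let $X$ count the children $v$ of $u$ for which $\xi_v$ has exactly $j$ zeros on $D$. This count is binomial with mean $\nu_{k,j}=B\binom kj\rho^j(1-\rho)^{k-j}$. Since $\mathbb Ee^X\le e^{2\nu_{k,j}}$, we have $\mathbb P(X>2\nu_{k,j}+2m)\le e^{-2m}$.

There are at most $e^{O(b)}2^m(m+1)$ triples $(u,D,j)$. With probability $1-o(1)$, the bound $X\le2\nu_{k,j}+2m$ therefore holds for all of them. Assume this event, and put $K=2+2m(m+1)$.

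We claim that the leaves below a node $u$ of height $\ell$ produce at most

$$K^\ell\rho^{-ab}(1+\rho^a)^k \tag{4}$$

patterns on any $k$-element subset $D$ of $A_u$, for every integer $a\ge0$. This is clear if $\ell=0$ or $a=0$.

Otherwise, the patterns below a child $v$ are determined by their restrictions to $D\cap A_v$. Group the children by $j=|D\cap A_v|$. Apply the induction hypothesis with $a-1$ to the terms $2\nu_{k,j}$, and with $a$ to the terms $2m$. The binomial theorem gives

$$\sum_j\nu_{k,j}\,\rho^{-(a-1)b}(1+\rho^{a-1})^j\le\rho^{-ab}(1+\rho^a)^k,$$

and (4) follows.

Round the minimizer in (2) down to a power of $\rho$. Since $J\log K=o(b)$, the bound (4) at the root gives, for large $d$,

$$\log\Pi(k)\le\sigma_b(k)+2b\log(1/\rho).$$

For $k\le2d$, the inequality $\log\Pi(k)\le\sigma_d(k)$ is automatic. On $[2d,\infty)$, the difference $\sigma_d-\sigma_b$ is nondecreasing. At $2d$ it is at least $2b\,[\log2-h(1/(2+2\eta))]$. Hence $\log\Pi\le\sigma_d$ once $\rho$ is close enough to $1$, depending only on $\eta$.

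*Gaussian supremum.* For independent standard Gaussians $g_i$,

$$\gamma\ge\frac1{2\sqrt m}\,\mathbb E_g\max_v\sum_ig_i\chi_v(i)-\frac12 .$$

Descend from the root. At each node $u$, choose the child $v$ maximizing the increment $\sum_{i\in A_u}g_i\xi_v(i)$, with ties broken in a fixed order. At the resulting leaf $v$, the sum $\sum_ig_i\chi_v(i)$ equals the sum of the increments plus $\sum_{i\in A_v}g_i$. The last term has mean zero, because the map $(g,\xi)\mapsto(-g,-\xi)$ preserves the path.

For a fixed node $u$ of depth $j$, the sum $\sum_{i\in A_u}g_i^2$ consists of $m$ i.i.d. nonnegative terms with mean $\rho^j$ and second moment at most $3$. It falls below $m(\rho^j-b^{-1/2})$ with probability at most $e^{-b^2/6}$. With probability $1-o(1)$, this happens at no node.

Condition on $g$ and on the symbols down to depth $j$, and apply Lemma 1 after dividing by $\max_i|g_i|$. Taking expectations, the next increment divided by $\sqrt m$ has mean at least

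$$(1-o(1))\sqrt{(1-\rho)\rho^j}\;e_B-O\big(m^{-1/6}b^{2/3}\sqrt{\log m}\big).$$

The error term is $o(\sqrt b)$. Sum over $j<J$, and use (F4) and $\log(1/\rho)\ge1-\rho$. We obtain

$$\mathbb E_\xi\,\gamma\ge\Big(\frac{(1+\sqrt\rho)(1-\rho^{J/2})}{\sqrt2}-o(1)\Big)\sqrt b .$$

Every realization has at most $B^J$ functions, and hence $\gamma=O(\sqrt b)$. Discarding the realizations that violate the growth bound therefore costs only $o(\sqrt b)$. Finally, let $J\to\infty$, then $\rho\to1$, then $\eta\to0$.

**Part (ii).** Take the indicators of $\{x:\langle v,x\rangle\ge0\}$, with $v$ ranging over a countable dense subset of the unit sphere. This class has VC dimension at most $d$. Its centered covariance is $\frac14\xi(\langle v,v'\rangle)$, where $\xi(q)=\frac2\pi\arcsin q$.

Let $\xi_K$ be the Taylor polynomial of $\xi$ of degree $K\ge3$. All Taylor coefficients are nonnegative. The process with covariance $\xi$ is therefore the sum of a process $X_K$ with covariance $\xi_K$ and an independent centered process. It follows that $\gamma\ge\frac12\mathbb E\max X_K$.

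We use the ground-state formula for spherical spin glasses (Chen and Sen, 2017; Jagannath and Tobasco, 2017):

$$\lim_{d\to\infty}\frac{\mathbb E\max X_K}{\sqrt d}=\frac12\inf_\psi\Big\{\xi_K'(0)\psi(0)+\int_0^1\Big(\xi_K''\psi+\frac1\psi\Big)\mathrm dq\Big\}. \tag{5}$$

The infimum is over positive, nonincreasing, concave functions on $[0,1]$. Those papers state the formula with a deterministic external field. By rotation invariance and concentration of the Gaussian norm, the linear term of $\xi_K$ is equivalent to a field of squared strength $\xi_K'(0)$.

Put $q_0=1/\sqrt2$ and $a^2=\min_{0<q\le q_0}\xi_K'(q)/q$. On $[q_0,1]$, use $\xi_K''\psi+1/\psi\ge2\sqrt{\xi_K''}$. On $[0,q_0]$, use $1/\psi\ge2a-a^2\psi$ together with

$$\xi_K'(0)\psi(0)+\int_0^{q_0}(\xi_K''-a^2)\psi=(\xi_K'(q_0)-a^2q_0)\psi(q_0)-\int_0^{q_0}(\xi_K'(q)-a^2q)\psi'(q)\,\mathrm dq\ge0 .$$

Thus (5) is at least $aq_0+\int_{q_0}^1\sqrt{\xi_K''}$. As $K\to\infty$, we have $a^2\to4/\pi$. Monotone convergence and the substitution $u=1-q^2$ give

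$$\liminf_d\frac\gamma{\sqrt d}\ge\frac1{\sqrt{2\pi}}\Big(1+\frac12\int_0^{1/2}u^{-3/4}(1-u)^{-1/4}\,\mathrm du\Big).$$

Keeping four terms of the positive series for $(1-u)^{-1/4}$, the right side is at least

$$\frac1{\sqrt{2\pi}}\Big(1+2^{-1/4}\Big(2+\frac1{20}+\frac5{576}+\frac{15}{6656}\Big)\Big)>1.09 .\qquad∎$$

### A.7 Proof of Theorem 8

For $\varepsilon\ge0$, let

$$\Psi(\varepsilon):=\sup\big\{\mathbb E\langle W,G\rangle-\varepsilon I(W;G)\big\},$$

where the supremum is over all Markov kernels $P_{W|G}$ with values in $T$. Since $0\le I(W;G)\le\log|T|$, the function $\Psi$ is convex and Lipschitz. Also, $\Psi(0)=\mathbb E\max_v\langle v,G\rangle$.

Let $\varepsilon=1/s>0$. We have $I(W;G)=\min_\pi\mathbb E\,D_{KL}(P_{W|G}\|\pi)$, where $\pi$ ranges over distributions on $T$. The Gibbs variational principle therefore gives

$$\Psi(1/s)=\frac1s\max_\pi\mathbb E\,V_\pi(G),\qquad V_\pi(x):=\log\sum_{v\in T}\pi(v)e^{s\langle v,x\rangle}.$$

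The maximum is attained by continuity and compactness. Jensen's inequality gives $0\le\Psi(1/s)\le\frac s2\max_v\|v\|^2$. Hence $\Psi(\varepsilon)\to0$ as $\varepsilon\to\infty$.

Fix a maximizing $\pi$, and consider the kernel

$$\mathbb P(W=v\,|\,G=x)=\pi(v)\,e^{s\langle v,x\rangle-V_\pi(x)}.$$

It attains $\Psi(1/s)$, because its mutual information is at most $\mathbb E\,D_{KL}(P_{W|G}\|\pi)$. Denote this mutual information by $J(s)$.

The affine function of $\varepsilon$ associated with this kernel touches $\Psi$ from below at $1/s$. Thus $\Psi'(1/s)=-J(s)$ wherever the derivative exists, and

$$\Psi(0)=-\int_0^\infty\Psi'(\varepsilon)\,\mathrm d\varepsilon=\int_0^\infty\frac{J(s)}{s^2}\,\mathrm ds .$$

Given $W=v$, the density of $G$ is proportional to $\exp(\langle sv,x\rangle-V_\pi(x)-\|x\|^2/2)$. The function $V_\pi$ is convex and Lipschitz. Lemma 9 with $\Theta=sW$ gives $J(s)\le\mathsf C_T(s)$. ∎

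### A.8 Proof of Lemma 9

Let $G_1,G_2$ be standard Gaussian vectors, independent of each other and of $(\Theta,X)$. For $a,b\ge0$, set

$$U=\sqrt aX+G_1,\qquad Y=\sqrt b\,\Theta+G_2,\qquad M(a,b)=I(\Theta;U,Y).$$

By (F1), $\partial_bM=\frac12\operatorname{mmse}(\Theta|U,Y)$.

The Markov chain $Y-\Theta-X-U$ gives

$$M(a,b)=I(\Theta;Y)+I(X;U|Y)-I(X;U|\Theta).$$

Put $m(U,\Theta)=\mathbb E[X|U,\Theta]$, which also equals $\mathbb E[X|U,\Theta,Y]$. By (F1) and orthogonality,

$$\partial_aM=\tfrac12\big[\operatorname{mmse}(X|U,Y)-\operatorname{mmse}(X|U,\Theta)\big]=\tfrac12\operatorname{mmse}\big(m(U,\Theta)\,\big|\,U,Y\big).$$

The vector $m(u,\theta)$ is the mean of the density proportional to

$$\exp\big(\langle\theta+\sqrt a\,u,x\rangle-V(x)-(1+a)\|x\|^2/2\big).$$

This formula defines $m(u,\theta)$ for all $\theta\in\mathbb R^N$. Its Jacobian in $\theta$ is the covariance of this density. By (F2), the map $m(u,\cdot)$ is $(1+a)^{-1}$-Lipschitz.

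A conditional variance is half the mean squared distance between two conditionally independent copies. Applying this given $(U,Y)$, we get

$$\partial_aM\le(1+a)^{-2}\,\partial_bM .$$

Both partial derivatives are continuous by bounded convergence, since $\Theta$ takes finitely many values. Hence $a\mapsto M(a,1/(1+a))$ is nonincreasing. For every $a>0$, it follows that

$$I(\Theta;X+G_1/\sqrt a)\le M\big(a,1/(1+a)\big)\le M(0,1)=I(\Theta;\Theta+G_2).$$

Let $a\to\infty$ and use the lower semicontinuity of mutual information. ∎

### A.9 Proof of Lemma 10

Let $W$ be a random element of $\mathcal F$. Consider two observations, conditionally independent given $W$:

- the Gaussian observation $Y_u=(\sqrt{up_i}\,W(i)+G_i)_{i\le N}$;
- a list $E_t$ of $\operatorname{Poisson}(t)$ independent points drawn from $\mu$, together with their values under $W$.

Put $M(u,t)=I(W;Y_u,E_t)$. By (F1),

$$\partial_uM=\frac12\sum_ip_i\,\mathbb E\operatorname{Var}\big(W(i)\,|\,Y_u,E_t\big).$$

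Differentiating the Poisson weights shows that $\partial_tM$ is the information gained from one more labeled point. That is,

$$\partial_tM=\sum_ip_i\,\mathbb E\,h\big(\mathbb P(W(i)=1\,|\,Y_u,E_t)\big).$$

Both derivatives are continuous. By (F3), $\partial_tM\ge(8\log2)\,\partial_uM$.

Thus $M$ is nondecreasing along the segment from $(s^2,0)$ to $(0,t)$, where $t=s^2/(8\log2)$. The value $M(0,t)$ is the conditional entropy of the labels given the sampled points, which is at most $H(t)$. Taking the supremum over the law of $W$ completes the proof. ∎
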